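\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ntr}{N_{\mathrm{tr}}}
\newcommand{\Ncr}{N_{\mathrm{cr}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{The Number of Phase Transitions in Community Detection with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many phase transitions belief propagation can undergo when it detects a single hidden community with side information. Earlier extrinsic information transfer (EXIT) analysis of this problem describes one bottleneck and one threshold. We show that side information can create many, and we determine how many. Let the community contain a fraction $\rho$ of the nodes, let the side information have $M$ symbols, and let the degrees be large. As the graph becomes more informative, the residual error jumps at most $M$ times, and the EXIT curves never cross more than $2M+1$ times. Both bounds are attained for small $\rho$. If $\rho$ is at least the critical size $\rho_c$ of the model without side information, then no side information produces a jump. For every $\rho<\rho_c$ and every $M$, the largest possible number of jumps is within absolute constant factors of
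$\min\{M,\ \log(1/\rho)\log\log(1/\rho)\}$.
\end{abstract}

\section{Introduction}

Finding a small, densely connected group of nodes in a large graph is a basic inference problem, and the stochastic block model with one community is its standard formulation~\cite{Montanari,HWX}. The nodes often carry attributes that are correlated with membership. Belief propagation with such side information was analyzed in~\cite{Kadavankandy,SNsingle}.

Saad and Nosratinia~\cite{SN} studied this algorithm with EXIT charts, for side information over an arbitrary finite alphabet. The algorithm stops at the first crossing of two curves. In their examples the curves form a bottleneck, and the error jumps when the signal-to-noise ratio becomes large enough to open it. Since the shape of the curves depends on the entire distribution of the side information, a question arises: \emph{how many bottlenecks can side information put into the chart?}

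The closest earlier results concern models with at most one transition. Without side information, the cavity analysis of Montanari~\cite{Montanari} finds one transition of belief propagation for small communities and none for large ones. The same recursion governs spiked matrices with a Bernoulli prior~\cite{DM,LKZ,Barbier}, where the critical fraction is numerically about $0.041$. The analysis of rank-one estimation in~\cite{Barbier} assumes at most three fixed points, and several types of bifurcation diagram are classified in~\cite{RSZ}. For two symmetric communities and symmetric side information, the fixed point is unique~\cite{YP}, as conjectured in~\cite{MX}. A single-crossing property between Gaussian and non-Gaussian estimation error curves appears in~\cite{GWSV}. In coding theory, irregular ensembles whose EXIT curves have several jumps are well known~\cite{MMU}. We know of no earlier work that counts the transitions caused by side information.

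For a community of relative size $\rho$ and side information with $M$ symbols, we prove the following.
\begin{itemize}
\item There are at most $M$ phase transitions and at most $2M+1$ crossing points. Both numbers are attained for all sufficiently small $\rho$ (Theorem~\ref{th:M}).
\item Side information does not enlarge the range $\rho<\rho_c$ of community sizes for which a transition is possible (Theorem~\ref{th:crit}).
\item Throughout that range, the largest number of transitions and the largest number of crossing points are both
\[
\Theta\Big(\min\Big\{M,\ \log\frac1\rho\,\log\log\frac1\rho\Big\}\Big),
\]
with absolute constants (Theorem~\ref{th:main}). This is the main result.
\end{itemize}

The technical approach is as follows. The first result writes the density evolution map in terms of the error probability after a random amount of extra observation. This brings in the classical variation diminishing property of sums of exponential variables~\cite{Karlin}; the link between such sums and hyperbolic functions is also classical~\cite{BPY}. The upper bound in the main result applies Jensen's formula from the two ends of the chart. The lower bound borrows the idea of curve matching from code design~\cite{AKB}. We construct side information whose density evolution map approaches the diagonal faster than exponentially, and then add a small oscillation. The matching rate, $\exp(-cv\log^2v)$, is the source of the factor $\log\log(1/\rho)$.

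\section{System Model}\label{sec:model}

The graph has $n$ nodes and a uniformly chosen hidden community $C^*$ of size $K=\rho n$. The label $x_i$ is the indicator of $i\in C^*$. Pairs of nodes are joined independently, with probability $p$ inside $C^*$ and with probability $q<p$ elsewhere. Given the labels, each node independently observes a symbol $y_i\in\{1,\dots,M\}$, where
\[
\alpha_{+,m}\triangleq\mathbb P(y_i=m\mid x_i=1)>0,\qquad \alpha_{-,m}\triangleq\mathbb P(y_i=m\mid x_i=0)>0 .
\]
Thus $M=1$ means no side information. As $n\to\infty$ we keep $\rho$, $\alpha_{\pm,m}$ and
\[
\lambda\triangleq\frac{K^2(p-q)^2}{(n-K)q}
\]
fixed, while $Kq\to\infty$ and $np=n^{o(1)}$.

Let $\nu=\log\frac{1-\rho}{\rho}$, and let $U_x$ be distributed as $\log(\alpha_{+,y_i}/\alpha_{-,y_i})$ given $x_i=x$. Let $Z$ be an independent standard normal variable with tail function $Q$, and put $X_v=v/2+\sqrt vZ$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. The following lemma is the only fact that we use about the graph.

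\begin{Lemma}[{\cite[Lemmas 8, 10 and 11]{SN}}]
Let $v_0=0$ and
\begin{equation}\label{eq:DE}
v_{t+1}=\lambda\,\E\Big[\frac1{e^{-\nu}+e^{-X_{v_t}-U_1}}\Big].
\end{equation}
For fixed $t\ge1$ and $n\to\infty$, the belief that belief propagation computes from the depth-$t$ neighborhood of a node with label $x$ converges in distribution to $U_x+(x-\frac12)v_t+\sqrt{v_t}Z$. The set $\hat C$ of nodes with belief at least $\nu$ satisfies $\E|\hat C\triangle C^*|/K\to\mathcal E(v_t)$, where
\begin{equation}\label{eq:err}
\mathcal E(v)=\frac{1-\rho}\rho\,\E\, Q\Big(\frac{\nu+v/2-U_0}{\sqrt v}\Big)+\E\, Q\Big(\frac{-\nu+v/2+U_1}{\sqrt v}\Big).
\end{equation}
\end{Lemma}

The EXIT chart of~\cite{SN} displays the increasing map~\eqref{eq:DE} after a strictly increasing change of variable, from $v$ to the mutual information between a label and its belief. Its \emph{crossing points} therefore correspond to the fixed points of~\eqref{eq:DE}. The sequence $v_t$ increases to the smallest fixed point $\bar v$, and the residual error is $\mathcal E(\bar v)$. The function $\mathcal E$ is continuous and strictly decreasing; see~\eqref{eq:f} below.

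\begin{Definition}
Fix $\rho$ and the side information. A \emph{phase transition} is a value of $\lambda>0$ at which the residual error, or equivalently $\bar v$, is discontinuous. Let $\Ntr(M,\rho)$ be the largest number of phase transitions over all side information with $M$ symbols. Let $\Ncr(M,\rho)$ be the largest number of crossing points over all such side information and all $\lambda$.
\end{Definition}

We describe side information by its \emph{profile}, the law of the posterior probability of membership:
\[
P=\sum_mP_m\delta_{r_m},\qquad P_m=\rho\alpha_{+,m}+(1-\rho)\alpha_{-,m},\qquad r_m=\rho\alpha_{+,m}/P_m .
\]
Every probability measure on $(0,1)$ with mean $\rho$ and at most $M$ atoms is such a profile. Indeed, take $\alpha_{+,m}=P_mr_m/\rho$ and $\alpha_{-,m}=P_m(1-r_m)/(1-\rho)$, and split a symbol if necessary. Throughout, a probability $r$ and its log-odds $\ell$ are related by $r=\sigma(\ell)\triangleq(1+e^{-\ell})^{-1}$, and
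\[
\omega\triangleq r(1-r)=\tfrac14\sech^2(\ell/2).
\]
Define
\begin{equation}\label{eq:Phi}
\Phi_v(r)\triangleq r\,\E\,\sigma(\ell+X_v)=r^2\,\E\Big[\frac{e^{X_v}}{1+r(e^{X_v}-1)}\Big],\qquad F(v)=F_P(v)\triangleq\int\Phi_v\,dP .
\end{equation}
Then~\eqref{eq:DE} reads $v_{t+1}=\tilde\lambda F(v_t)$ with $\tilde\lambda=\lambda(1-\rho)/\rho^2$. Finally, put
\[
\Lambda(v)\triangleq\frac v{F(v)},\qquad \Lambda^*(v)\triangleq\max_{[0,v]}\Lambda,\qquad H(v)\triangleq F(v)-vF'(v).
\]
The crossing points are the solutions of $\Lambda(v)=\tilde\lambda$, and $\Lambda'=H/F^2$. Multiplying $P$ by a constant only rescales $\tilde\lambda$. In constructions we therefore allow profiles of any finite positive mass, with mean $\int r\,dP/\int dP$.

\section{Side Information with a Fixed Alphabet}

Suppose that a bit with prior $r$ is observed through the log-likelihood ratio $\pm v/2+\sqrt vZ$. Let $S_vg(r)$ be the expected value of a function $g$ of the posterior. Adding the two Gaussian densities with weights $r$ and $1-r$ gives
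\begin{equation}\label{eq:S}
S_vg(r)=\int_{\mathbb R}\varphi_v(\ell-x)\frac{\cosh(x/2)}{\cosh(\ell/2)}\,g(\sigma(x))\,dx,\qquad
\varphi_v(\ell)\triangleq\frac{e^{-v/8-\ell^2/(2v)}}{\sqrt{2\pi v}} .
\end{equation}
In particular $S_v[r]=r$ and $S_v[r^2]=\Phi_v$. The kernel satisfies $\partial_v\varphi_v=(\frac12\partial_\ell^2-\frac18)\varphi_v$, and
\[
\mathcal Ag\triangleq\tfrac12\omega^2\,\partial_r^2g=\sech(\ell/2)\big(\tfrac12\partial_\ell^2-\tfrac18\big)\big(g\cosh(\ell/2)\big).
\]
Hence, for polynomials $g$,
\begin{equation}\label{eq:gen}
\partial_vS_vg=\mathcal AS_vg=S_v\mathcal Ag .
\end{equation}

Let $\tau$ be a sum of independent exponential variables with rates $j(j+1)/2$, $j\ge1$. This is the height of Kingman's coalescent~\cite{Kingman}, and $\E\tau=2$. Put $\theta(\xi)=\frac18+\frac{\xi^2}2$.

\begin{Lemma}\label{le:basic}
For $v\ge0$,
\begin{align}
\Phi_v(r)&=r-\frac1{4\cosh(\ell/2)}\int_{\mathbb R}\frac{\cos\xi\ell}{\cosh\pi\xi}\,e^{-\theta(\xi)v}\,d\xi,\label{eq:fourier}\\
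\partial_v\Phi_v(r)&=S_v[\omega^2](r)=\frac{\E\,\varphi_{v+\tau}(\ell)}{4\cosh(\ell/2)}.\label{eq:tau}
\end{align}
Consequently:
\begin{enumerate}
\item $F$ extends analytically to $\re v>0$ and continuously to $\re v\ge0$.
\item $0<F'<F$, so that $F(0)\le F(v)\le e^vF(0)$. Likewise $\Phi_v(r)\le e^vr^2$.
\item $H(v)>0$ for $v\le1$ and for all large $v$, and $\Lambda(v)\to\infty$ as $v\to\infty$.
\item $\Phi_v(r)/r^2\to e^v$ as $r\to0$, uniformly for bounded $v$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $\Phi_v=r-S_v\omega$ and $\sech(\ell/2)=\int\sech(\pi\xi)\cos(\xi\ell)\,d\xi$. Convolution with $\varphi_v$ multiplies $\cos\xi\ell$ by $e^{-\theta(\xi)v}$, which gives~\eqref{eq:fourier}. The first equality in~\eqref{eq:tau} is~\eqref{eq:gen}. Next,
\begin{equation}\label{eq:laplace}
\E e^{-\theta(\xi)\tau}=\prod_{j\ge1}\frac{j(j+1)}{(j+\frac12)^2+\xi^2}
\overset{(a)}=\frac\pi4\prod_{j\ge1}\Big(1+\frac{\xi^2}{(j+\frac12)^2}\Big)^{-1}
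\overset{(b)}=\frac{2\pi\theta(\xi)}{\cosh\pi\xi},
\end{equation}
where $(a)$ is Wallis' product and $(b)$ is the product formula for $\cosh$. Differentiating~\eqref{eq:fourier} and using $2\pi\varphi_u(\ell)=\int\cos(\xi\ell)e^{-\theta(\xi)u}d\xi$ gives the second equality in~\eqref{eq:tau}.

Item 1 follows from~\eqref{eq:fourier}, and item 2 from $0<\omega^2<r^2$. Item 2 gives $H>0$ on $[0,1]$. By~\eqref{eq:fourier}, both $F$ and $H$ tend to $\int r\,dP$, which completes item 3. Item 4 follows from~\eqref{eq:Phi} by dominated convergence and monotonicity in $v$.
\end{proof}

\begin{Lemma}\label{le:count}
The number of phase transitions is at most the number of local maxima of $\Lambda$. It is at least $k$ if there are points $b_1<\dots<b_k$ with
\begin{equation}\label{eq:records}
\Lambda(b_j)<\Lambda^*(b_j)\ \text{ for all }j,\qquad \Lambda^*(b_1)<\dots<\Lambda^*(b_k).
\end{equation}
\end{Lemma}

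\begin{proof}
As a function of $\tilde\lambda$, the point $\bar v=\min\{v:\Lambda(v)\ge\tilde\lambda\}$ is strictly increasing and left continuous. Its right limit is $\inf\{v:\Lambda(v)>\tilde\lambda\}$. If the two differ, then $\bar v$ is a local maximum of $\Lambda$. At $\tilde\lambda=\Lambda^*(b_j)$ we have $\bar v<b_j$, while the right limit is at least $b_j$.
\end{proof}

The inequalities~\eqref{eq:records} are strict, so they survive any sufficiently small uniform perturbation of $F$ on $[0,b_k]$.

\begin{Theorem}\label{th:M}
For all $M\ge1$ and $\rho\in(0,1)$,
\[
\Ntr(M,\rho)\le M,\qquad \Ncr(M,\rho)\le2M+1 .
\]
For each $M$, both bounds are equalities for all sufficiently small $\rho$.
\end{Theorem}

\begin{proof}
Let $\ell_m$ be the log-odds of $r_m$. Differentiation of~\eqref{eq:err} gives
\begin{equation}\label{eq:f}
-\rho\,\mathcal E'(u)=f(u)\triangleq\sum_{m=1}^Mw_m\varphi_u(\ell_m),\qquad w_m=\frac{P_m}{4\cosh(\ell_m/2)}>0 .
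\end{equation}
By~\eqref{eq:tau}, $F''(v)=\E f'(v+\tau)$. We count sign changes on $(0,\infty)$, using the fact that a pointwise limit of functions with at most $k$ sign changes has at most $k$ sign changes.

\emph{The function $f'$ has at most $2M-1$ sign changes.} By the fact just stated, we may assume that every $\ell_m\ne0$. The differential equation for $\varphi_u$ gives
\[
f'(u)=\lim_{\epsilon\to0}\frac1{2\epsilon^2}\sum_mw_m\Big[\varphi_u(\ell_m+\epsilon)+\varphi_u(\ell_m-\epsilon)-\Big(2+\frac{\epsilon^2}4\Big)\varphi_u(\ell_m)\Big].
\]
Up to a positive factor, the sum is a linear combination of exponentials in $1/u$ with at most $M$ negative coefficients. By Descartes' rule for exponential sums~\cite[Part V]{PS}, it has no more sign changes than its coefficients, ordered by exponent. So $f'$ has at most $2M$ sign changes. Moreover,
\[
\partial_u\varphi_u(\ell)=\Big(\frac{\ell^2}{2u^2}-\frac1{2u}-\frac18\Big)\varphi_u(\ell),
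\]
so $f'$ is positive for small $u$ and negative for large $u$. The number of sign changes is therefore odd.

\emph{The same bound holds for $F''$.} Let $g$ be continuous on $(0,\infty)$ and bounded at infinity. Its average over an exponential delay of rate $b$ is $g_b(v)=be^{bv}\int_v^\infty e^{-bu}g(u)\,du$. The function $e^{-bv}g_b$ vanishes at infinity and has derivative $-be^{-bv}g$. By the mean value theorem, $g$ has at least as many sign changes as $g_b$. Apply this to $f'$ with the summands of $\tau$ one at a time, and pass to the limit.

\emph{Upper bounds.} The function $F''$ is analytic and not identically zero. Thus $(0,\infty)$ splits into at most $2M$ intervals on which $F'$ is strictly monotone. By Rolle's theorem, $\tilde\lambda F(v)=v$ has at most $2M+1$ solutions. If $\Lambda$ has $k\ge1$ local maxima, then $H$, which is positive at both ends, has at least $2k$ sign changes. Then $H'=-vF''$ has at least $2k-1$, so $k\le M$. Now apply Lemma~\ref{le:count}.

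\emph{Equality.} We show by induction that, for every sufficiently small mean, there are a profile with $M$ atoms and points $a_1<b_1<\dots<a_M<b_M$ such that
\begin{equation}\label{eq:ind}
\Lambda(b_j)<1<\Lambda(a_j)\quad(j\le M),\qquad \Lambda^*(b_j)<\Lambda(a_{j+1})\quad(j<M).
\end{equation}
This gives $M$ transitions by Lemma~\ref{le:count}. It also gives $2M+1$ solutions of $\Lambda=1$, since $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$.

For $M=1$ take $P=\frac13r^{-2}\delta_r$. As $r\to0$ we have $\Lambda(v)\to3ve^{-v}$, so $a_1=1$ and $b_1=2$ work. Given $P$ satisfying~\eqref{eq:ind}, choose $a_{M+1}>b_M$ with $\Lambda(a_{M+1})>\Lambda^*(b_M)$. Choose $\beta>0$ so small that all these inequalities persist when $F$ is replaced by $F+\beta e^v$. Then choose $b_{M+1}>a_{M+1}$ with $b_{M+1}<\beta e^{b_{M+1}}$. By item 4 of Lemma~\ref{le:basic}, the profile $P+\beta r^{-2}\delta_r$ satisfies~\eqref{eq:ind} with $M+1$ pairs for all small $r$. Its mean is continuous in $r$ and tends to zero with $r$.
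\end{proof}

\subsection{EXIT Analysis}

\begin{itemize}
\item Integrating~\eqref{eq:tau} and~\eqref{eq:f} gives, for a normalized profile,
\begin{equation}\label{eq:identity}
F(v)/\rho=1-\E\,\mathcal E(v+\tau).
\end{equation}
The transfer curve is thus a smoothed copy of the error curve, and the smoothing does not depend on $\rho$ or on the side information.

\item A single binary attribute can already produce two thresholds. No binary attribute, including the noisy labels of~\cite{SN}, can produce three.

\item The intermediate plateaus of the error can be far apart. Take $P=\sum_mr_m^{-1}\delta_{r_m}$ with $\ell_m=-s(m-1)^2/2$, and let $s\to\infty$. By~\eqref{eq:Phi}, $F(su)\to m$ for $(m-1)^2<u<m^2$ and $m\le M$. Hence, for fixed $\tilde\lambda/s\in(m-1,m)$, the ratio $\bar v/s$ converges to $m\tilde\lambda/s$, which lies in that interval. By~\eqref{eq:identity} and the monotonicity of $\mathcal E$, the residual error tends to $1-m/M$. The community is recovered one symbol class at a time, and passing one bottleneck need not make the error small.
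\end{itemize}

\section{Community of a Fixed Size}

The construction in Theorem~\ref{th:M} shrinks the community each time it adds a transition. We now fix $\rho$, and first determine when a transition is possible at all.

\begin{Theorem}\label{th:crit}
There is a constant $\rho_c\in(0,\frac14]$ with the following properties. If $\rho<\rho_c$, then $\Ntr(1,\rho)=1$. If $\rho\ge\rho_c$, then $\Ntr(M,\rho)=0$ and $\Ncr(M,\rho)=1$ for every $M$.
\end{Theorem}

\begin{proof}
Fix $v>0$ and let $g_v=S_v[\omega+v\omega^2]=r-\Phi_v+v\,\partial_v\Phi_v$. A normalized profile of mean $\rho$ has
\[
H(v)=\rho-\int g_v\,dP .
\]
Note that $g_v(1-r)=g_v(r)$, and $g_v(r)=r+O(r^2)$ as $r\to0$.

We first find the shape of $g_v$. By~\eqref{eq:gen}, $\omega^2g_v''=S_v\chi$ with $\chi=\omega^2(2v-2-12v\omega)$. As a function of the log-odds $x$, $\chi$ is even. For some $x_0\in[0,\infty]$, it is negative when $|x|<x_0$ and positive when $|x|>x_0$. By~\eqref{eq:S}, $g_v''(r)$ has the sign of
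\[
\int_0^\infty e^{-x^2/(2v)}\cosh(x/2)\,\chi(x)\cosh(x\ell/v)\,dx .
\]
If $x_0=\infty$, this is negative. Otherwise its quotient by $\cosh(x_0\ell/v)$ is strictly increasing in $|\ell|$, because $\cosh(x\ell/v)/\cosh(x_0\ell/v)$ increases for $x>x_0$ and decreases for $x<x_0$. So, for some $r_0\in[0,\frac12]$, the function $g_v$ is strictly convex on $[0,r_0]$ and concave on $[r_0,\frac12]$. In particular $g_v'>1$ and $g_v(r)>r$ on $(0,r_0]$. Since $g_v'(\frac12)=0$, the function $g_v$ is nondecreasing on $[0,\frac12]$.

Suppose that $g_v(\rho_0)\le\rho_0$ for some $\rho_0\in(0,\frac12]$. Then $\rho_0>r_0$ and
\[
0\le g_v'(\rho_0)\le\frac{g_v(\rho_0)-g_v(r_0)}{\rho_0-r_0}\le1 .
\]
The tangent at $\rho_0$ lies above $g_v$ on $[r_0,\frac12]$ by concavity, on $[0,r_0]$ because $g_v'\ge1$ there, and on $[\frac12,1]$ by symmetry. Every normalized profile of mean $\rho\ge\rho_0$ therefore satisfies
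\begin{equation}\label{eq:tangent}
H(v)\ge\rho-g_v(\rho_0)-g_v'(\rho_0)(\rho-\rho_0)\ge0 .
\end{equation}

Let $\mathcal R$ be the set of $\rho_0\in(0,\frac12]$ with $g_v(\rho_0)\le\rho_0$ for all $v>0$. It is closed in $(0,\frac12]$, and by Theorem~\ref{th:M} it omits all small $\rho_0$. It contains $\frac14$. Indeed, $\varphi_u(0)$ decreases in $u$, so $F$ is concave for $P=\delta_{1/2}$. For this profile $H(v)\ge H(0)=\frac14$, and thus $g_v(\frac14)\le g_v(\frac12)\le\frac14$.

Put $\rho_c=\min\mathcal R$. If $\rho\ge\rho_c$, then~\eqref{eq:tangent} and analyticity show that $\Lambda$ is strictly increasing for every profile. If $\rho<\rho_c$, then $H$ is negative somewhere for $P=\delta_\rho$. Lemma~\ref{le:count} gives a transition, and Theorem~\ref{th:M} shows that it is the only one.
\end{proof}

From now on $L\triangleq\log(1/\rho)$. For $\rho<\rho_c$ we have $L>\log4>1$.

\begin{Theorem}\label{th:main}
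There are absolute constants $c,C>0$ such that, for all $M\ge1$ and $\rho<\rho_c$,
\[
c\min\{M,L\log L\}\le\Ntr(M,\rho)\le C\min\{M,L\log L\}.
\]
The same bounds hold for $\Ncr(M,\rho)$.
\end{Theorem}

The proof uses three lemmas. The first gives the upper bound.

\begin{Lemma}\label{le:upper}
For every profile of mean $\rho\le\frac14$, the function $H$ has at most $CL\log L$ zeros in $(0,\infty)$.
\end{Lemma}

\begin{proof}
Normalize $P$. Since $\int\sech(\pi\xi)\,d\xi=1$ and $\int\theta(\xi)\sech(\pi\xi)\,d\xi=\frac14$, equation~\eqref{eq:fourier} gives
\[
|H(z)-\rho|\le\tfrac14(1+|z|)e^{-\re z/8},\qquad\re z\ge0 .
\]
Thus $B(z)\triangleq H(z)/(1+z)$ satisfies $|B|\le1$, and $H(v)\ge\rho/2$ for $v\ge V\triangleq32L$. The positive zeros $z_1,\dots,z_k$ of $H$ lie in $(1,V)$.

We use Jensen's inequality for the half-plane~\cite[Ch.~II]{Garnett}. Let $\tilde B$ be bounded and continuous on $\re\zeta\ge0$ and analytic inside. If it vanishes at distinct points $\zeta_j>0$, and $\tilde B(1)\neq0$, then
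\begin{equation}\label{eq:jensen}
2\sum_j\min\{\zeta_j,\zeta_j^{-1}\}\le\sum_j\log\frac{\zeta_j+1}{|\zeta_j-1|}
\le\frac1\pi\int_{\mathbb R}\frac{\log^+|\tilde B(iy)|}{1+y^2}\,dy-\log|\tilde B(1)| .
\end{equation}
First take $\tilde B(\zeta)=B(V\zeta)$. This gives
\begin{equation}\label{eq:sum1}
\sum_jz_j\le\frac V2\log\frac{2(1+V)}\rho\le CL^2 .
\end{equation}

Next let $\delta=1/\log(2V)<\frac14$, and take $\tilde B(\zeta)=B(z)/F(0)$ with $z=\frac12\zeta^{1-\delta}$. For $\re\zeta\ge0$ we have $\re z\ge|z|\sin(\pi\delta/2)\ge\delta|z|$. For $z\neq0$ put $u=|z|^2/\re z\le|z|/\delta$. Then
\[
|H(z)|\overset{(a)}=\Big|\int S_z[r^2-z\omega^2]\,dP\Big|
\overset{(b)}\le\frac{1+|z|}{\sqrt\delta}\,e^{u/8}F(u)
\overset{(c)}\le\frac{1+|z|}{\sqrt\delta}\,e^{9u/8}F(0),
\]
where
\begin{itemize}
\item $(a)$ is the analytic continuation of~\eqref{eq:S} and~\eqref{eq:tau},
\item $(b)$ uses $\omega\le r$ and the pointwise bound $|\varphi_z|\le\delta^{-1/2}e^{u/8}\varphi_u$,
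\item $(c)$ is item 2 of Lemma~\ref{le:basic}.
\end{itemize}
Together with $|B|\le1$ and $F(0)\ge\rho^2$, this yields
\[
\log^+|\tilde B(iy)|\le\min\{2L,\ C(1+|y|)/\delta\}.
\]
Splitting at $|y|=L$ bounds the integral in~\eqref{eq:jensen} by $C\delta^{-1}\log L$. Also $\tilde B(1)\ge\frac13$, because $H(\frac12)\ge\frac12F(0)$. The function $\tilde B$ vanishes at $\zeta_j=(2z_j)^{1/(1-\delta)}$, and $1<\zeta_j\le2e^2z_j$ by the choice of $\delta$. Hence
\begin{equation}\label{eq:sum2}
\sum_jz_j^{-1}\le C\log^2L .
\end{equation}
By~\eqref{eq:sum1},~\eqref{eq:sum2} and the Cauchy--Schwarz inequality, $k^2\le CL^2\log^2L$.
\end{proof}

For the lower bound we begin with measures of infinite mass, and reduce them to profiles afterwards. For a continuous even function $w$ with $|w(\ell)|\le C\cosh(\ell/2)$, define
\[
F[w](v)\triangleq\int_{-\infty}^0\Phi_v(\sigma(\ell))\,4\cosh(\ell/2)\,w(\ell)\,d\ell .
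\]
The integral converges because $\Phi_v\le e^vr^2$ and $4r^2\cosh^2(\ell/2)=e^\ell$. Since $\int\varphi_u(\ell)\cosh(\ell/2)\,d\ell=1$, Fubini's theorem and~\eqref{eq:tau} give
\begin{equation}\label{eq:Fw}
F[w]'(v)=\frac12\,\E\int_{\mathbb R}\varphi_{v+\tau}(\ell)\,w(\ell)\,d\ell .
\end{equation}
Two cases are explicit:
\begin{equation}\label{eq:explicit}
F[\cosh(\ell/2)](v)=1+\frac v2,\qquad
F[\cos\xi\ell](v)=\frac1{2\theta(\xi)}-\frac{\pi\,e^{-\theta(\xi)v}}{\cosh\pi\xi}.
\end{equation}
Their derivatives follow from~\eqref{eq:Fw} and~\eqref{eq:laplace}. The constants are fixed by the value $\int_{-\infty}^0e^\ell d\ell$ at $v=0$ in the first case, and by the value $\int_{-\infty}^02e^{\ell/2}\cos(\xi\ell)\,d\ell$ at $v=\infty$ in the second.

The first formula is a straight line that misses the origin. The next lemma cancels its intercept, up to a positive error that decays faster than any exponential. The function used is a modified reciprocal gamma function. It was suggested by the functions with spectrum at infinity in the harmonic analysis of exponential weights~\cite{Korenblum}.

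\begin{Lemma}\label{le:match}
There is a continuous even function $w_0$ with $|w_0(\ell)|\le\frac23\cosh(\ell/2)$ such that $F[w_0]=1-D$, where $D$ is positive and decreasing, and
\[
\log D(v)=-(1+o(1))\,\frac{v\log^2v}{2\pi^2}\qquad\text{as }v\to\infty .
\]
\end{Lemma}

\begin{proof}
For an integer $j_0\ge1$, to be fixed below, consider the entire function
\[
G(\ell)=e^{-i\ell/2}\prod_{j\ge j_0}\Big(1+\frac{i\ell}{\pi j}\Big)e^{-i\ell/(\pi j)} .
\]
On the real line its real part is even and its imaginary part is odd. For real $x$ and $y\ge0$, factoring each term gives
\begin{equation}\label{eq:factor}
G(x-iy)=e^{-\Psi(y)-ix\Psi'(y)}\,\Pi_y(x),
\end{equation}
where
\[
\Psi(y)=\frac y2+\sum_{j\ge j_0}\Big[\frac y{\pi j}-\log\Big(1+\frac y{\pi j}\Big)\Big],\qquad
\Pi_y(x)=\prod_{j\ge j_0}\Big(1+\frac{ix}{\pi j+y}\Big)e^{-ix/(\pi j+y)} .
\]
We have $|\Pi_y(x)|^2\le\sinh(x)/x\le\cosh^2(x/2)$. In particular $|G(\ell)|\le\cosh(\ell/2)$ for real $\ell$. Also $\Psi'\ge\frac12$, and $\Psi'(y)=\frac1\pi\log y+O(1)$ as $y\to\infty$.

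For $u>0$ let
\[
W(u)=\max_{y\ge0}\Big\{\Psi(y)-\frac{y^2}{2u}\Big\},
\]
which is nondecreasing in $u$. A maximizer $y$ satisfies $y=u\Psi'(y)\ge u/2$. As $u\to\infty$, this gives $y\sim\frac1\pi u\log u$ and $W(u)\sim u\log^2u/(2\pi^2)$.

Let $\gamma(u)=\int\varphi_u\re G=\int\varphi_uG$. Move the line of integration to $\mathbb R-iy$, with $y$ the maximizer; the bound on $\Pi$ justifies the shift. Since $\varphi_u(x-iy)=\varphi_u(x)e^{y^2/(2u)+ixy/u}$, the linear phase in~\eqref{eq:factor} cancels, and
\[
\gamma(u)=e^{-u/8-W(u)}\,\E\,\Pi_y(\sqrt uZ).
\]
For real $b$ we have $|\log(1+ib)-ib|\le b^2/2$. Moreover $\sum_{j\ge1}(\pi j+y)^{-2}\le1/(\pi y)\le2/(\pi u)$. Therefore
\[
\E\big|\Pi_y(\sqrt uZ)-1\big|\le\E e^{Z^2/\pi}-1=(1-2/\pi)^{-1/2}-1<\tfrac23 ,
\]
and so, for every $u>0$,
\begin{equation}\label{eq:gamma}
\tfrac13\,e^{-u/8-W(u)}\le\gamma(u)\le\tfrac53\,e^{-u/8-W(u)} .
\end{equation}

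By~\eqref{eq:Fw} and~\eqref{eq:gamma}, $F[\re G]$ increases to a finite limit $\kappa$. As $j_0\to\infty$, dominated convergence gives $F[\re G](v)\to F[\cos(\ell/2)](v)$ for each $v$. By~\eqref{eq:explicit}, the latter tends to $2$ as $v\to\infty$. We can therefore fix $j_0$ so that $\kappa\ge\frac32$. Take $w_0=\re G/\kappa$. Then
\[
D(v)=\frac1{2\kappa}\int_v^\infty\E\,\gamma(u+\tau)\,du .
\]
From~\eqref{eq:gamma} and $\mathbb P(\tau\le4)\ge\frac12$ we obtain $c\,e^{-v/8-W(v+5)}\le D(v)\le Ce^{-W(v)}$, which completes the proof.
\end{proof}

We next add a prescribed oscillation and pass to a finite alphabet.

\begin{Lemma}\label{le:synth}
Let $s$ exceed a sufficiently large absolute constant, and put
\[
A=s\log^2s,\qquad N=\lfloor A/40\rfloor,\qquad\eta=e^{-A/100}.
\]
Let $R(x)=\sum_{j=0}^NR_jx^j$ be a real polynomial with $\sum_j|R_j|\le3^N$. Then there is a profile $P$ with at most $CA$ atoms, all in $[e^{-4s\log s},\frac12]$, such that
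\[
F_P(v)=\frac v2+4^{-N}e^{-v/8}\big(R(e^{-v/s})+\Delta(v)\big),
\]
where $\Delta\ge-\eta$ on $[1,2s]$ and $|\Delta|\le\eta$ on $[s,2s]$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a measure of infinite mass.} Let $\xi_j=\sqrt{2j/s}$. Then $\theta(\xi_j)=\frac18+\frac js$, and $\cosh\pi\xi_j\le s$ for $j\le N$. Put
\[
w_1(\ell)=-\frac{4^{-N}}\pi\sum_{j=0}^NR_j\cosh(\pi\xi_j)\cos(\xi_j\ell).
\]
By~\eqref{eq:explicit}, $F[w_1](v)=\beta+4^{-N}e^{-v/8}R(e^{-v/s})$ for a constant $\beta$. Both $|\beta|$ and $\sup|w_1|$ are at most $4s(3/4)^N$, which tends to zero. For large $s$, the function
\[
w=\cosh(\ell/2)-(1+\beta)w_0+w_1
\]
therefore satisfies $\frac14\le w/\cosh(\ell/2)\le2$, and
\begin{equation}\label{eq:step1}
F[w](v)=\frac v2+4^{-N}e^{-v/8}R(e^{-v/s})+(1+\beta)D(v).
\end{equation}
In the variable $r$, we have $F[w](v)=\int r^{-2}\Phi_v(r)\,d\mu(r)$, where
\[
d\mu=\frac{w(\ell)}{\cosh(\ell/2)}\,\frac{dr}{(1-r)^2},\qquad0<r<\tfrac12 .
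\]
The measure $\mu$ has mass at most $2$ and density between $\frac14$ and $8$.

\emph{Step 2: finite mass.} Let $\varepsilon=e^{-3s\log s}$ and $d=\lceil\log s\rceil$. Replace the restriction of $\mu$ to $(0,\varepsilon)$ by its Gauss quadrature with $d$ nodes. This is a positive measure on $d$ points of $(0,\varepsilon)$ with the same moments up to order $2d-1$~\cite[Sec.~3.4]{Szego}. Call the resulting measure on $(0,\frac12)$ $\mu_1$, and let $P_1=r^{-2}\mu_1$.

Let $r_*$ be the smallest node, and let $\phi$ be a nonzero polynomial of degree $d-1$ that vanishes at the other nodes. Expanding $\phi$ in Legendre polynomials gives $\max_{[0,\varepsilon]}\phi^2\le\frac{d^2}\varepsilon\int_0^\varepsilon\phi^2dr$. So at least half of $\int_0^\varepsilon\phi^2dr$ comes from $r\ge\varepsilon/(2d^2)$. By exactness of the quadrature and the density bounds,
\[
r_*=\frac{\int_0^\varepsilon r\phi^2\,d\mu}{\int_0^\varepsilon\phi^2\,d\mu}\ge\frac\varepsilon{128d^2}\ge e^{-4s\log s}.
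\]
In particular, $P_1$ has mass at most $2e^{8s\log s}$.

To bound the change in $F$, expand the denominator in~\eqref{eq:Phi} as a finite geometric series, and use $\E e^{jX_v}=e^{j(j+1)v/2}$. For $r\le\varepsilon$ and $v\le2s$, the function $r^{-2}\Phi_v(r)$ differs from a polynomial in $r$ of degree at most $d-1$ by at most
\[
2\varepsilon^d\,\E\big[e^{X_v}|e^{X_v}-1|^d\big]\le4\varepsilon^de^{(d+1)(d+2)s}=e^{-(2+o(1))A}.
\]
Hence
\begin{equation}\label{eq:step2}
|F_{P_1}(v)-F[w](v)|\le e^{-A},\qquad0\le v\le2s .
\end{equation}

\emph{Step 3: few atoms.} For integers $0\le j\le\log_2(2s)$, let
\[
u_j=3\cdot2^{j-1},\qquad d_j=\lceil9s\log s+2^{j+1}\log^2s\rceil .
\]
Then $\sum_jd_j\le CA$. Apply Carath\'eodory's theorem to the continuous functions $r\mapsto\partial_v^k\Phi_v(r)|_{v=u_j}$, $0\le k<d_j$, on $[r_*,\frac12]$. It gives a positive measure $P$ on this interval, with at most $1+\sum_jd_j$ atoms and the same mass as $P_1$, such that $F_P-F_{P_1}$ vanishes to order at least $d_j$ at each $u_j$.

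By~\eqref{eq:fourier}, $|\Phi_z(r)|\le1$ when $r\le\frac12$ and $\re z\ge0$. A point $v\in[2^j,2^{j+1}]$ has $|v-u_j|\le u_j/3$. The Schwarz lemma on the disc $|z-u_j|<u_j$ therefore gives
\begin{equation}\label{eq:step3}
|F_P(v)-F_{P_1}(v)|\le4e^{8s\log s}\,3^{-d_j}\le e^{-v\log^2s}.
\end{equation}
By Lemma~\ref{le:match}, $D(v)\ge c\exp(-v\log^2v/19)$ for all $v\ge1$. So the right side of~\eqref{eq:step3} is at most $D(v)/2$ throughout $[1,2s]$ when $s$ is large.

Combining~\eqref{eq:step1},~\eqref{eq:step2} and~\eqref{eq:step3},
\[
-e^{-A}\le4^{-N}e^{-v/8}\Delta(v)\le2D(v)+e^{-A},\qquad1\le v\le2s .
\]
For large $s$ we have $4^Ne^{v/8}\le e^{0.035A}$ on this range. For $v\ge s$ we also have $D(v)\le D(s)\le e^{-A/20}$, because $2\pi^2<20$. Both bounds on $\Delta$ follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Every local maximum of $\Lambda$ is a zero of $H$, and a zero of $H$ lies between any two crossing points. The upper bounds thus follow from Theorem~\ref{th:M} and Lemmas~\ref{le:count} and~\ref{le:upper}.

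For the lower bounds, take $s$ large and use the notation of Lemma~\ref{le:synth}. Let $T_N$ be the Chebyshev polynomial. The absolute values of its coefficients sum to at most $(1+\sqrt2)^N$, so the lemma applies to both $T_N$ and $2+T_N$. We have $T_N(e^{-v/s})=\cos N\psi(v)$ with $\psi(v)=\arccos e^{-v/s}$, and $\frac18\le s\psi'\le\frac12$ on $[s,2s]$. This interval therefore contains points
\[
a_1<b_1<\dots<a_k<b_k,\qquad k\ge cA,
\]
such that $T_N(e^{-v/s})$ equals $-1$ at each $a_j$ and $+1$ at each $b_j$. The gaps between consecutive points lie in $[2\pi s/N,\,8\pi s/N]$, so they are of order $\log^{-2}s$.

\emph{Crossing points.} Take $R=T_N$. Then $F_P(v)-v/2$ alternates in sign at these points, so $\Lambda=2$ has at least $2k-1$ solutions.

\emph{Transitions.} Take $R=2+T_N$, so that $R\ge1$ on $[0,1]$. With the decreasing function $h(v)=e^{-v/8}/v$,
\[
\frac1{\Lambda(v)}=\frac12+4^{-N}h(v)\big(R(e^{-v/s})+\Delta(v)\big).
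\]
The gaps tend to zero, so $(3-\eta)h(b_j)>(1+\eta)h(a_j)$. Hence $\Lambda(b_j)<\Lambda(a_j)$. The gaps are also much larger than $\eta$, so for $j<k$ and $1\le v\le b_j$,
\[
h(v)\big(R(e^{-v/s})+\Delta(v)\big)\ge(1-\eta)h(b_j)>(1+\eta)h(a_{j+1}).
\]
Since $\Lambda$ increases on $[0,1]$, this gives $\Lambda^*(b_j)<\Lambda(a_{j+1})$. Thus~\eqref{eq:records} holds, and there are at least $k$ transitions.

\emph{Adjusting the mean.} Suppose that $L>4s\log s$. Then all atoms of either profile exceed $\rho$. Add an atom at $r'<\rho$ with mass $(\rho-r')^{-1}\int(r-\rho)\,dP$. The mean becomes exactly $\rho$. As $r'\to0$ the added mass stays bounded, and $\Phi_v(r')\le e^v(r')^2$. So the change in $F$ tends to zero uniformly on $[0,2s]$. For small $r'$, both the sign alternation and~\eqref{eq:records} persist. We have shown that, for an absolute constant $C_1$ and all large $s$,
\begin{equation}\label{eq:lower}
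\Ntr(M,\rho),\ \Ncr(M,\rho)\ \ge\ c\,s\log^2s\qquad\text{if }M\ge C_1s\log^2s\text{ and }L>4s\log s .
\end{equation}

Finally let $Y=\min\{M,L\log L\}$. If $Y$ exceeds a large absolute constant, define $s$ by $s\log^2s=Y/\max\{C_1,8\}$. Then $4s\log s\le(\frac12+o(1))Y/\log Y<L$, and~\eqref{eq:lower} gives the lower bounds. For bounded $Y$ it is enough that both counts are at least one, which holds by Theorem~\ref{th:crit}.
\end{proof}

\subsection{EXIT Analysis}

\begin{itemize}
\item By Theorem~\ref{th:crit}, whether any side information can cause a jump is decided by the charts without side information. The constant $\rho_c$ is the critical fraction that is evaluated numerically as about $0.041$ in~\cite{Barbier}. That numerical value is not used in the proofs.

\item The two terms in Theorem~\ref{th:main} describe different limitations. A small alphabet allows at most one transition per symbol. Once $M$ reaches the order of $L\log L$, a larger alphabet can increase the number of transitions only by a constant factor.

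\item All bottlenecks lie in $1<v<32L$. For the extremal profiles their number grows faster than the length of this interval. They occur at $v$ of order $L/\log L$, with spacing of order $\log^{-2}L$. At this scale both~\eqref{eq:sum1} and~\eqref{eq:sum2} are tight up to constants.

\item Theorem~\ref{th:main} counts all discontinuities, regardless of their size. In the extremal construction the thresholds are very close together and the jumps are small, unlike those of the staircase in the previous section.
\end{itemize}

\section{Conclusion}

This paper counts the phase transitions of belief propagation for one hidden community with side information, in the limit of large degrees. An alphabet of $M$ symbols allows at most $M$ transitions and $2M+1$ crossings of the EXIT curves, and both numbers are attained for small communities. No side information creates a transition at or above the critical community size. Below it, the largest number of transitions is of order $\min\{M,\log(1/\rho)\log\log(1/\rho)\}$. The best constants in this estimate, and the corresponding count for graphs of bounded average degree, are not determined here.

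\end{document}
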